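\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\S{\mathcal{S}}
\def\B{\mathcal{B}}
\def\T{\mathcal{T}}
\def\I{\mathcal{I}}
\def\J{\mathcal{J}}
\def\M{\mathcal{M}}
\def\W{\mathcal{W}}
\def\xh{\widehat{x}}
\def\eps{\epsilon}

\title{Exact Compressive Sensing under the Null Space Property\\ by Sampled Proximal Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin, Yang and Zhu showed that proximal gradient descent with a shrinking $\ell_1$ penalty converges geometrically to an $s$-sparse signal when the $m\times d$ measurement matrix has small restricted isometry constants. Each of their iterations takes time of order $md$. We give a randomized proximal method that works for every matrix on which basis pursuit recovers all $s$-sparse signals. It converges geometrically, stops at the exact signal, and uses at most $(1+\eta)s$ coordinates in all of its estimates together, for any fixed $\eta>0$. The dimension enters its total running time only through an additive term $O(d\Gamma)$, where $\sqrt\Gamma$ is the robustness constant in the null space property. If $\delta_{2s}<1/\sqrt2$, it reaches relative error $2^{-t}$ in time $O(ds+tms)$ and recovers the signal exactly in time $O(ds+ms^2)$. For $s=o(\sqrt d)$, this is asymptotically less than the cost of one gradient. The term $ds$ cannot be improved in general.
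\end{abstract}

\section{Introduction and Related Work}

In compressive sensing, an $s$-sparse vector $x_*\in\R^d$ has to be computed from a matrix $U\in\R^{m\times d}$ and the measurements $y=Ux_*$. Jin, Yang and Zhu~\cite{JYZ} use one soft thresholding step for each value of a geometrically decreasing regularization parameter. Their main theorem assumes that the restricted isometry and orthogonality constants satisfy $\gamma=\max(\delta_{3s},\theta_{s,s}+\delta_s)\le1/4$. It states that each iterate and the signal together occupy at most $2s$ coordinates, and that the $\ell_2$ and $\ell_1$ errors decay like $(4\gamma)^{t/2}$. Computing $t$ iterates takes time of order $tmd$.

We strengthen this theorem in four respects, with a new algorithm.
\begin{itemize}
\item The hypothesis becomes the null space property, which is necessary and sufficient for basis pursuit. The only upper bound on $U$ that we use is a normalization of its columns.
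\item The support bound $2s$ becomes $(1+\eta)s$, and it holds for the union of the supports of all estimates.
\item The algorithm stops at $x_*$, within a time that does not depend on the magnitudes of its entries.
\item When $\delta_{2s}<1/\sqrt2$, and in particular under the hypothesis of~\cite{JYZ}, the time $O(tmd)$ becomes $O(ds+tms)$. So a budget of $n$ gradient evaluations, with $n$ at least a constant, gives relative error $2^{-\Omega(nd/s)}$ in place of $(4\gamma)^{n/2}$.
\end{itemize}
These are asymptotic statements about unstructured matrices in exact arithmetic. Our constants are very large, and we claim no gain for matrices with a fast transform.

We now review the closest guarantees. Yang et al.~\cite{YZJZZ} relax the hypothesis of~\cite{JYZ} to $\delta_s+\sqrt2\theta_{s,s}+\delta_{3s}<1$. Geometric convergence is also known for the homotopy method of Xiao and Zhang~\cite{XZ}, for iterative hard thresholding when $\delta_{3s}<(\sqrt5-1)/2$~\cite{BD,ZL}, and for semi-random matrices~\cite{KLLST}. All of these methods spend at least one full gradient on each constant-factor reduction of the error. Under restricted isometry, orthogonal matching pursuit~\cite{Zhang} and hard thresholding pursuit~\cite{BFH} stop at $x_*$ after $O(s)$ gradients, which cost $O(mds)$. Our leading term is smaller by a factor of $m$. Under the null space property alone, one can solve basis pursuit as a linear program in time $\widetilde O(md+m^3)$~\cite{BLSS}, where logarithms of the dimension and of the accuracy are hidden. Cai and Zhang~\cite{CZ} proved that $\delta_{2s}<1/\sqrt2$ is the sharp condition of order $2s$ for basis pursuit.

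Sampling has been used before to make steps cheaper. Stochastic hard thresholding~\cite{NNW} and multistage stochastic mirror descent~\cite{JKT} sample rows, under additional assumptions on the rows. The latter uses on the order of $s\log d$ rows for every halving of the error. Clarkson, Hazan and Woodruff~\cite{CHW} solve margin problems to accuracy $\varepsilon$ in time $\widetilde O((m+d)/\varepsilon^2)$ by sampling entries, and bandit methods for selecting atoms are studied in~\cite{RKR}. The main difference here is that the search through the $d$ columns is not paid for anew at each halving. We bound its cost over the whole run, without a logarithmic factor, using only the null space property. We know of no earlier bound of this kind.

Several ingredients are borrowed. Our inner product estimator is that of~\cite{CHW}, placed in a sequential test in the manner of Wald~\cite{Wald}. Removing the penalty from detected coordinates is the idea of iterative support detection~\cite{WY}. The inner solver is related to lifted coordinate descent~\cite{DHM} and to Clarkson's reweighting~\cite{Clarkson}. Charging work to groups of signal coordinates of similar scale goes back at least to~\cite{Zhang}.

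\section{Algorithm}

Let $x_*$ have at most $s$ nonzero entries. We allow noise, so that $y=Ux_*+e$ with $\|e\|_2\le\nu$ for a known $\nu\ge0$. The setting of~\cite{JYZ} is $\nu=0$. We write $\S(x)$ for the support of $x$, $\S_*=\S(x_*)$, and $[a]_+=\max(a,0)$. For $\T\subseteq[d]=\{1,\dots,d\}$, the vector $[x]_\T$ agrees with $x$ on $\T$ and vanishes on the complement $\T^c$. Time is counted in the real RAM model. Arithmetic operations, square roots, rounding, drawing a uniform random number and reading an entry of $U$ have unit cost. The matrix is not preprocessed.

\begin{definition}[Robust null space property~\cite{FR}]
Let $0\le\rho<1$ and $\Gamma>0$. We say that $U$ satisfies $\mathrm{NSP}(s,\rho,\Gamma)$ if its columns have Euclidean norm at most $1$ and
\[
\|[h]_\T\|_1\le\rho\|[h]_{\T^c}\|_1+\sqrt\Gamma\,\|Uh\|_2\qquad\text{for all }h\in\R^d\text{ and }|\T|\le s.
\]
\end{definition}

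\begin{definition}[Restricted isometry and orthogonality constants]
The constant $\delta_s$ is the least $\delta$ with $\big|\|Uh\|_2^2-\|h\|_2^2\big|\le\delta\|h\|_2^2$ for all $s$-sparse $h$. The constant $\theta_{s,s}$ is the maximum of $\langle Uh,Uh'\rangle$ over $s$-sparse unit vectors with disjoint supports.
\end{definition}

Basis pursuit recovers all $s$-sparse vectors if and only if $\|[h]_\T\|_1<\|[h]_{\T^c}\|_1$ for all nonzero $h\in\ker U$ and $|\T|\le s$~\cite[Chapter 4]{FR}. By compactness, and by projecting a general $h$ onto $\ker U$, this is equivalent to $\mathrm{NSP}(s,\rho,\Gamma)$ for some $\rho$ and $\Gamma$, after scaling $U$. Taking $h$ to be a random sign vector on $s$ coordinates shows that always $\Gamma\ge s$. One has $\Gamma=O(s)$ when $\delta_{2s}<1/\sqrt2$ (Lemma~\ref{lem:rip}). The same holds for normalized adjacency matrices of optimal lossless expanders~\cite[Chapter 13]{FR}, which need not be restricted isometries.

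Fix $0<\eta\le(1-\rho)/4$ and set
\begin{equation}\label{eq:par}
C_0=180\cdot30^4,\qquad \beta=\frac{\eta}{13C_0},\qquad \eps=\frac{\eta\beta}{12},\qquad \zeta=\frac{\beta\eps^6s}{8\Gamma},\qquad p=\frac{\beta}{300C_0}.
\end{equation}
Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\eta$.

The method rests on the following observation. If the regularization parameter is $1/\sqrt k$ times the norm of the residual, then about $k$ sampled entries of a column tell us whether its coordinate should move. We therefore keep $k$ as small as possible, lowering it after a successful round and raising it after an unsuccessful one. A single round may need $k$ of order $\Gamma$. We will show that the sum of $k$ over all rounds is also $O(\Gamma)$.

\paragraph{The outer loop.}
Round $t$ starts with a vector $z_t$, a set $\B_t$ of detected coordinates, a bound $\Delta_t$ on the residual, and a level $k_t$ that is a power of $4$. The current estimate of the signal is $x_t=[z_t]_{\B_t}$. With $R_t=\sqrt{k_t}\,\Delta_t$, the round approximately minimizes
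\begin{equation}\label{eq:Ft}
F_t(x)=\frac{\|Ux-y\|_2^2}{2\Delta_t^2}+\frac{\|[x]_{\B_t^c}\|_1}{2R_t}+\frac{\eps\,\|[x-z_t]_{\B_t}\|_1}{2R_t+6\sqrt\Gamma\Delta_t}.
\end{equation}
Algorithm~\ref{alg:outer} gives the details.

\begin{algorithm}[ht]
\caption{Proximal homotopy with adaptive sampling level}\label{alg:outer}
\begin{algorithmic}[1]
\STATE {\bf Input:} $U$, $y$, $s$, $\Gamma$, $\eta$, $\nu$
\STATE Set $t=1$, $z_1=0$, $\B_1=\emptyset$, $\Delta_1=\|y\|_2$, and let $k_1$ be the least power of $4$ with $k_1\ge\Gamma$
\WHILE{$\eps\Delta_t>\nu$}
\STATE Obtain $\xh_t$ by applying Algorithm~\ref{alg:inner} to $F_t$, starting from $z_t$
\STATE Let $\J_t=\{j\notin\B_t:|[\xh_t]_j|>R_t/(\zeta k_t)\}$
\IF{$\|U\xh_t-y\|_2\le\Delta_t/2$ and $\|[\xh_t]_{(\B_t\cup\J_t)^c}\|_1\le R_t/4$}
\STATE \emph{Accept:} $(z_{t+1},\B_{t+1},\Delta_{t+1},k_{t+1})=(\xh_t,\ \B_t\cup\J_t,\ \Delta_t/2,\ \max(1,k_t/4))$
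\ELSE
\STATE \emph{Reject:} $(z_{t+1},\B_{t+1},\Delta_{t+1},k_{t+1})=(z_t,\ \B_t,\ \Delta_t,\ 4k_t)$
\ENDIF
\IF{$t\ge s$}
\STATE Let $z'$ minimize $\|Uz'-y\|_2$ over the vectors supported on $\B_{t+1}$
\STATE If $\|Uz'-y\|_2\le\Delta_{t+1}/2$, replace $z_{t+1}$ by $z'$ and $\Delta_{t+1}$ by $\|Uz'-y\|_2$
\ENDIF
\STATE $t\leftarrow t+1$
\ENDWHILE
\STATE {\bf Output} $x_t=[z_t]_{\B_t}$
\end{algorithmic}
\end{algorithm}

\paragraph{The inner solver.}
In the variable $v=(x-x_t)/\Delta_t$, the function~\eqref{eq:Ft} takes the form
\begin{equation}\label{eq:F}
F(v)=\tfrac12\|Uv-b\|_2^2+\sum_jw_j|v_j|,\qquad 0<w_j\le1.
\end{equation}
Here $b=(y-Ux_t)/\Delta_t$. The weights are $w_j=1/(2\sqrt{k_t})$ for $j\notin\B_t$ and $w_j=\eps/(2\sqrt{k_t}+6\sqrt\Gamma)$ for $j\in\B_t$.

Write $r=Uv-b$, $g=U^\top r$ and $\alpha=\eps/6$. A \emph{sample} for column $j$ is the number $U_{ij}\|r\|_2^2/r_i$, where $i$ is drawn with probability $r_i^2/\|r\|_2^2$. If $r=0$, the sample is $0$. A sample takes constant time once an alias table for $r$ has been built, which takes time $O(m)$~\cite{Vose}.

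The procedure $\mathrm{Test}(j,\tau)$ sets $n=\lceil8/(\alpha\tau)^2\rceil$ and starts a counter at $1$. While the counter is positive, it makes the following move.
\begin{itemize}
\item With probability $\min(1,n/m)$, it computes $g_j$ from the whole column and stops. The test \emph{passes} if $|g_j|>(1+\alpha)\tau$ and fails otherwise.
\item With the remaining probability, it averages $n$ independent samples. The counter goes up by one if the average exceeds $(1+2\alpha)\tau$ in absolute value, and down by one otherwise.
\end{itemize}
The test fails if the counter reaches $0$.

To \emph{rescale} $v$ means to replace it by $cv$, where $c\ge0$ minimizes the quadratic $F(cv)$. Put $w=\min_jw_j$ and $L=\lceil2/(\alpha w)^2\rceil$. Algorithm~\ref{alg:inner} has two further parameters, whose default values are $H=1+\lceil\log_2L\rceil$ and $\Phi=2$. For Corollary~\ref{cor:rip} we use instead the \emph{Euclidean setting} $H=1$ and $\Phi=3V/\alpha$, for a given $V\ge1$.

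\begin{algorithm}[ht]
\caption{Sampled proximal coordinate descent}\label{alg:inner}
\begin{algorithmic}[1]
\STATE {\bf Input:} a function~\eqref{eq:F}, a point $v$ with $F(v)\le1$, and its residual $r$
\STATE Create an array of $Z=\sum_j\lceil1/w_j\rceil+L\lceil H/w\rceil$ slots. Write each $j$ in $\lceil1/w_j\rceil$ slots and leave the rest blank
\STATE Rescale $v$, and set $N=\lceil18\Phi/(\eps p)\rceil$
\FOR{$NZ$ steps}
\STATE Draw a uniformly random slot. If it holds an index $j$, draw $\tau$ uniformly from $[w_j,w_j+2]$ and run $\mathrm{Test}(j,\tau)$
\IF{a test was run and passed}
\STATE Set $v_j\leftarrow\mathrm{sign}(v_j-g_j)\,[|v_j-g_j|-w_j]_+$, and then rescale $v$
\STATE Update $r$ and its alias table, and write $j$ in $\lceil H/w_j\rceil$ blank slots
\ENDIF
\ENDFOR
\STATE {\bf Output} $v$ and $r$. Stop early with the current values if the time limit of Theorem~\ref{thm:inner} is reached
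\end{algorithmic}
\end{algorithm}

\paragraph{Remark:}
It is pointed out in~\cite{JYZ} that martingale arguments are unavailable there, because every gradient is built from the same measurements. Here $U$ and $x_*$ are arbitrary and fixed. All the randomness comes from the algorithm, so such arguments do apply.

We can now state the main result.

\begin{thm}\label{thm:main}
Let $U$ satisfy $\mathrm{NSP}(s,\rho,\Gamma)$, let $0<\eta\le(1-\rho)/4$, and let $x_*$ be $s$-sparse with $\|y-Ux_*\|_2\le\nu$. With probability at least $9/10$, Algorithm~\ref{alg:outer} stops after $T=O(\Gamma)$ rounds, and the following hold for all $t\le T+1$.
\begin{enumerate}
\item[(i)] $|\S_*\cup\S(x_1)\cup\dots\cup\S(x_t)|\le(1+\eta)s$.
\item[(ii)] $\|x_t-x_*\|_1\le C\sqrt\Gamma\,(2^{-t/2}\|y\|_2+\nu)$.
\item[(iii)] The output satisfies $\|x_{T+1}-x_*\|_1\le C\sqrt\Gamma\,\nu$. In particular, it equals $x_*$ if $\nu=0$.
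\item[(iv)] The total time spent to compute $x_1,\dots,x_t$ is $O\big(d\Gamma+t\,\Gamma(m+\Gamma\log(2\Gamma))\big)$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:rip}
Suppose that $\delta_{2s}\le\delta<1/\sqrt2$. Put $\rho=(\sqrt2\delta)^{1/2}$ and $\Gamma=64s$, and let $0<\eta\le(1-\rho)/4$. Run Algorithm~\ref{alg:outer} on $U/\sqrt2$ and $y/\sqrt2$, in the Euclidean setting with a sufficiently large $V=V(\eta)$. With probability at least $9/10$, it stops after $O(s)$ rounds with $\ell_2$ error at most $C\nu$, conclusion (i) holds,
\[
\max\Big\{\|x_t-x_*\|_2,\ \frac{\|x_t-x_*\|_1}{\sqrt s}\Big\}\le C\big(2^{-t/2}\|x_*\|_2+\nu\big),
\]
and $x_1,\dots,x_t$ are computed in time $O(ds+tms)$. For $\nu=0$, the signal is thus recovered exactly in time $O(ds+ms^2)$.
\end{cor}

The term $ms^2$ is the cost of a QR factorization on the known support. The hypothesis of the corollary forces $m=\Omega(s\log(d/s))$~\cite[Chapter 10]{FR}, so $ds+ms^2=o(md)$ whenever $s=o(\sqrt d)$. When $\nu=0$ the output can be verified, because $x_*$ is the only $s$-sparse solution of $Ux=y$. Restarting after a wrong output or an exceeded time bound then gives an algorithm that is always correct and has the same time bound in expectation.

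Our last statement shows that the term $ds$ is needed even under the hypothesis of~\cite{JYZ}. It does not cover the smallest possible number of rows, $m\asymp s\log(d/s)$.

\begin{thm}\label{thm:lower}
For $d\ge2000s$ there is $m=O(s^2\log d)$ with the following property. Suppose that a randomized algorithm is given $y=Ux_*$ and reads at most $Q$ entries of $U$. If it returns $x_*$ with probability at least $2/3$ for every $s$-sparse $x_*$ and every $U\in\R^{m\times d}$ with $\max(\delta_{3s},\theta_{s,s}+\delta_s)\le1/4$, then $Q\ge10^{-4}ds$.
\end{thm}

\section{Analysis}

We analyze the inner solver first. We then bound the sum of the levels, which is the main step, and deduce the three statements above.

\subsection{The inner solver}

\begin{lem}\label{lem:test}
Suppose that column $j$ has norm at most $1$, that $\|r\|_2^2\le2$, and that $0<\tau\le3$.
\begin{enumerate}
\item[(a)] If $|g_j|>(1+3\alpha)\tau$, then $\mathrm{Test}(j,\tau)$ passes with probability at least $2/3$.
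\item[(b)] If $|g_j|\le(1+\alpha)\tau$, its expected time is $O(\tau^{-2})$.
\item[(c)] If $|g_j|>(1+\alpha)\tau$, its expected time is $O(m)$ times the probability that it passes.
\end{enumerate}
\end{lem}

\begin{proof}
A sample has mean $g_j$ and second moment at most $\|r\|_2^2\sum_iU_{ij}^2\le2$. By Chebyshev's inequality, an average of $n$ samples differs from $g_j$ by more than $\alpha\tau$ with probability at most $1/4$.

In case (a), the counter therefore goes up with probability at least $3/4$ whenever it moves. Such a walk, started at $1$, ever reaches $0$ with probability at most $1/3$. If it does not, the column is eventually read and the test passes.

Let $\pi=\min(1,n/m)$. One move has expected cost $O(\pi m+(1-\pi)n)=O(\pi m)$. In case (b), the counter goes down with probability at least $3/4$, so the expected number of moves is at most $2$. Moreover $\pi m\le n=O(\tau^{-2})$. In case (c), the test passes exactly when the column is read. The probability of this is $\pi$ times the expected number of moves, which gives the claim.
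\end{proof}

\begin{thm}\label{thm:inner}
Let the columns of $U$ have norm at most $1$, and fix $v_*\in\R^d$. In the Euclidean setting, assume also that $\|v_*\|_2\le V$. With a time limit of
\begin{equation}\label{eq:time}
O\Big(\Phi\Big(\sum_jw_j^{-2}+mw^{-2}+Hw^{-4}\Big)\Big),
\end{equation}
the output of Algorithm~\ref{alg:inner} satisfies $F(v)\le F(v_*)+\eps$ with probability at least $1-p$. It always satisfies $F(v)\le1$.
\end{thm}

\begin{proof}
Changing $v_j$ by $a$ changes $F$ by at most $g_ja+a^2/2+w_j(|v_j+a|-|v_j|)$, and the thresholding step minimizes this expression. After a passed test we have $|g_j|>(1+\alpha)w_j$. The choice $a=-\mathrm{sign}(g_j)(|g_j|-w_j)$ then shows that $F$ drops by at least $\alpha^2w_j^2/2$. Rescaling does not increase $F$. Hence $F(v)\le1$, $\|r\|_2^2\le2$ and $|g_j|\le\sqrt2$ at all times. If $c_j$ denotes the number of updates of coordinate $j$ so far, then
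\begin{equation}\label{eq:count}
\sum_jc_jw_j^2\le2/\alpha^2,\qquad\text{and so}\qquad\sum_jc_j\le L.
\end{equation}
In particular, the blank slots never run out.

\emph{Accuracy.} Ignore the time limit for now. We may assume $F(v_*)\le1$, so that $\sum_jw_j|v_{*j}|\le1$. Consider the nondecreasing potential
\[
P=\sum_jw_j|v_{*j}|\sum_{i=0}^{c_j-1}\frac1{1+iH}.
\]
We claim that $P\le\Phi$. In the default setting, the inner sum is at most $1+(1+\ln L)/H\le2$. In the Euclidean setting it is at most $2\sqrt{c_j}$, and the Cauchy--Schwarz inequality with~\eqref{eq:count} gives $P\le2\sqrt2\,V/\alpha$.

Suppose that $F(v)>F(v_*)+\eps$ at the start of a step. Since $v$ has been rescaled, $\langle g,v\rangle+\sum_jw_j|v_j|=0$. Put $a_j=[|g_j|/(1+3\alpha)-w_j]_+$. By convexity of the quadratic term,
\[
\eps<F(v)-F(v_*)\le\sum_j|v_{*j}|(|g_j|-w_j)\le(1+3\alpha)\sum_j|v_{*j}|a_j+3\alpha.
\]
Since $3\alpha=\eps/2\le1/2$, it follows that $\sum_j|v_{*j}|a_j\ge\eps/3$.

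The index $j$ is drawn with probability at least $(1+c_jH)/(w_jZ)$. Given $j$, the event $(1+3\alpha)\tau<|g_j|$ has probability $a_j/2$. On this event the test passes with probability at least $2/3$, and then $P$ grows by $w_j|v_{*j}|/(1+c_jH)$. So the expected growth of $P$ in this step is at least $\sum_j|v_{*j}|a_j/(3Z)\ge\eps/(9Z)$.

If $F(v)>F(v_*)+\eps$ at the end, the same was true in all $NZ$ steps. This event therefore has probability at most $9\Phi/(N\eps)\le p/2$.

\emph{Time.} We store $v$ as a scalar multiple of a sparse vector, and we maintain $Uv$ and $\sum_jw_j|v_j|$. After an initial cost of $O(Z+m)$, an update then takes amortized time $O(m)$. By Lemma~\ref{lem:test}(c) and~\eqref{eq:count}, the updates and the tests with $|g_j|>(1+\alpha)\tau$ take expected time $O(mL)$ in total.

For the other tests we use Lemma~\ref{lem:test}(b) and $\E\tau^{-2}\le1/(2w_j)$. The sum of $1/w_j$ over all filled slots is always $O(\sum_jw_j^{-2}+LHw^{-2})$, and so is $Z$. These tests and the drawing of slots therefore take expected time $O(N(\sum_jw_j^{-2}+LHw^{-2}))$.

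The total expected time thus has a bound of the form~\eqref{eq:time}. We take $2/p$ times that bound as the time limit. By Markov's inequality, it is reached with probability at most $p/2$.
\end{proof}

\subsection{The sum of the levels}

In this subsection we assume the hypotheses of Theorem~\ref{thm:main}. The null space property extends to slightly larger sets.

\begin{lem}\label{lem:nsp}
If $|\T|\le(1+\eta)s$, then for every $h\in\R^d$,
\[
(1+\eta)\|[h]_\T\|_1-(1-\eta)\|[h]_{\T^c}\|_1\le3\sqrt\Gamma\,\|Uh\|_2.
\]
\end{lem}

\begin{proof}
Let $\T_0$ index the $s$ largest entries of $h$ in absolute value. Then $\|[h]_\T\|_1\le(1+\eta)\|[h]_{\T_0}\|_1$, and the null space property gives $\|[h]_{\T_0}\|_1\le\frac{\rho}{1+\rho}\|h\|_1+\sqrt\Gamma\|Uh\|_2$. Since $\frac{2\rho}{1+\rho}\le1-2\eta$ and $\eta\le1/4$, we obtain $2\|[h]_\T\|_1\le(1-\eta)\|h\|_1+3\sqrt\Gamma\|Uh\|_2$. This is the claim.
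\end{proof}

Whatever the random choices are, Algorithm~\ref{alg:outer} maintains
\begin{equation}\label{eq:inv}
\|Uz_t-y\|_2\le\Delta_t,\qquad\|[z_t]_{\B_t^c}\|_1\le R_t,\qquad\|[z_t]_{\B_t^c}\|_2\le\Delta_t/\sqrt\zeta.
\end{equation}
Indeed, acceptance divides $R_t$ by at most $4$ and gives $\|[\xh_t]_{\B_{t+1}^c}\|_2^2\le\frac{R_t}{\zeta k_t}\cdot\frac{R_t}{4}=(\Delta_t/2)^2/\zeta$. Rejection and the least squares step clearly preserve~\eqref{eq:inv}. Thus $F_t(z_t)\le1$, as Algorithm~\ref{alg:inner} requires. From $F_t(\xh_t)\le1$ and $\nu<\eps\Delta_t$ we get, in every round,
\begin{equation}\label{eq:always}
\|U(\xh_t-x_*)\|_2\le2\Delta_t,\qquad\|[\xh_t]_{\B_t^c}\|_1\le2R_t,\qquad|\J_t|\le2\zeta k_t.
\end{equation}

Let $\M_t=\S_*\setminus\B_t$ be the set of missing coordinates, and let $\ell_t=\|[x_*]_{\M_t}\|_1$. Both are nonincreasing in $t$. Define the \emph{deficit} and the \emph{excess} of round $t$ by
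\[
\mu_t=\sum_{j\notin\B_t}\big[|[x_*]_j|-|[\xh_t]_j|\big]_+,\qquad
\omega_t=\sum_{j\notin\B_t}\big[|[\xh_t]_j|-|[x_*]_j|\big]_+.
\]
The definitions and~\eqref{eq:always} give
\begin{equation}\label{eq:basic}
\|[\xh_t]_{\B_t^c}\|_1=\ell_t+\omega_t-\mu_t,\qquad\mu_t\le\ell_t\le\mu_t+2R_t,\qquad\|[\xh_t]_{(\B_t\cup\S_*)^c}\|_1\le\omega_t.
\end{equation}
We divide the rounds into four classes.
\begin{itemize}
\item $\I_0$ consists of the rounds in which the solver fails, meaning $F_t(\xh_t)>F_t(x_*)+\eps$.
\item $\I_1$ consists of the other rounds with $\mu_t>\beta R_t$.
\item $\I_2$ consists of the remaining rejected rounds.
\item $\I_3$ consists of the remaining accepted rounds.
\end{itemize}

Suppose that $|\B_t\setminus\S_*|\le\eta s$. Lemma~\ref{lem:nsp} with $\T=\B_t\cup\S_*$, together with~\eqref{eq:inv}, gives
\begin{equation}\label{eq:err}
\|z_t-x_*\|_1\le2R_t+3\sqrt\Gamma(\Delta_t+\nu).
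\end{equation}
If round $t$ is executed, it follows that $F_t(x_*)\le\eps^2/2+\ell_t/(2R_t)+\eps$. For $t\notin\I_0$, we multiply the inequality $F_t(\xh_t)\le F_t(x_*)+\eps$ by $2R_t$ and use~\eqref{eq:basic} and $5\eps\le\eta\beta$. The result is
\begin{equation}\label{eq:key}
R_t\,\frac{\|U\xh_t-y\|_2^2}{\Delta_t^2}+\omega_t\le\mu_t+\eta\beta R_t.
\end{equation}

The next lemma reduces a sum of levels to a sum over rounds that concern disjoint parts of the signal.

\begin{lem}\label{lem:select}
Let $0<q<1$, and let $\I$ be a finite set of rounds with $\ell_t\ge qR_t$ for all $t\in\I$. There are a subset $\I'\subseteq\I$ and pairwise disjoint sets $\W_t\subseteq\M_t$, $t\in\I'$, such that
\[
\|[x_*]_{\M_t\setminus\W_t}\|_1\le q\ell_t\quad(t\in\I'),\qquad\qquad\sum_{t\in\I}k_t\le\frac2{q^4}\sum_{t\in\I'}\frac{\ell_t^2}{\Delta_t^2}.
\]
\end{lem}

\begin{proof}
Assume $\I\ne\emptyset$ and let $t_1=\max\I$. Given $t_i$, let $t_{i+1}$ be the last $t\in\I$ with $q\ell_t>\ell_{t_i}$, and stop if there is none. Then $t_1>t_2>\cdots$, and these rounds form $\I'$. Put $\W_{t_1}=\M_{t_1}$ and $\W_{t_i}=\M_{t_i}\setminus\M_{t_{i-1}}$ for $i>1$. These sets are disjoint because the sets $\M_t$ are nested. The first claim follows from $\ell_{t_{i-1}}<q\ell_{t_i}$.

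Assign each $t\in\I$ to the earliest selected round $t_i\ge t$. Then $R_t\le\ell_t/q\le\ell_{t_i}/q^2$, so $k_t\le\ell_{t_i}^2/(q^4\Delta_t^2)$. Also $\Delta_t\ge\Delta_{t_i}$. Rounds with the same $\Delta_t$ are separated only by rejections, so their levels are distinct powers of $4$. Distinct values of $\Delta_t$ differ by a factor of at least $2$. Summing two geometric series, the levels assigned to $t_i$ add up to at most $(4/3)^2\ell_{t_i}^2/(q^4\Delta_{t_i}^2)$.
\end{proof}

\begin{thm}\label{thm:levels}
Suppose that rounds $1,\dots,T$ are executed and that $|\B_T\setminus\S_*|\le\eta s$. Let $K_i$ be the sum of $k_t$ over the rounds $t\le T$ in $\I_i$. Then
\[
\zeta K_1\le\beta s\qquad\text{and}\qquad\zeta K_2\le C_0s.
\]
\end{thm}

\begin{proof}
We consider only rounds $t\le T$. Since $\B_t\subseteq\B_T$, inequality~\eqref{eq:key} holds for all of them outside $\I_0$.

\emph{The class $\I_1$.} Each of these rounds produces a vector that uses up part of the constant $\Gamma$. We combine these vectors with random signs to show that the parts add up.

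For $t\in\I_1$, \eqref{eq:basic} and~\eqref{eq:key} give
\[
\beta R_t<\ell_t\le3\mu_t/\beta,\qquad\omega_t\le(1+\eta)\mu_t.
\]
In particular, $\eps\ell_t\le\eta\mu_t/4$. Apply Lemma~\ref{lem:select} to $\I_1$ with $q=\eps$. Put $\T=\B_T\cup\S_*$ and $h_t=\xh_t-x_*$. For $t\in\I'$ we have
\[
\|[h_t]_{\W_t}\|_1\ge\mu_t-\eps\ell_t\ge(1-\eta/4)\mu_t,\qquad\|[h_t]_{\T^c}\|_1\le\omega_t\le(1+\eta)\mu_t.
\]
Consequently,
\begin{equation}\label{eq:margin}
(1+\eta)\|[h_t]_{\W_t}\|_1-(1-\eta)\|[h_t]_{\T^c}\|_1\ge\tfrac34\eta\mu_t\ge3\eps\ell_t.
\end{equation}
Keep the run of the algorithm fixed, and take auxiliary independent uniform signs $\xi_t$. Define
\[
a_t=\frac{\ell_t}{\Delta_t^2},\qquad h=\sum_{t\in\I'}\xi_ta_th_t,\qquad\Lambda=\sum_{t\in\I'}\frac{\ell_t^2}{\Delta_t^2}.
\]
For $j\in\W_t$, Jensen's inequality over the signs other than $\xi_t$ gives $\E|[h]_j|\ge a_t|[h_t]_j|$. The sets $\W_t$ are disjoint subsets of $\T$, so $\E\|[h]_\T\|_1\ge\sum_ta_t\|[h_t]_{\W_t}\|_1$. By the triangle inequality, $\|[h]_{\T^c}\|_1\le\sum_ta_t\|[h_t]_{\T^c}\|_1$. By~\eqref{eq:always}, $\E\|Uh\|_2^2=\sum_ta_t^2\|Uh_t\|_2^2\le4\Lambda$.

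Taking expectations in Lemma~\ref{lem:nsp} and using~\eqref{eq:margin}, we get $3\eps\Lambda\le6\sqrt{\Gamma\Lambda}$, that is, $\Lambda\le4\Gamma/\eps^2$. Lemma~\ref{lem:select} now gives $K_1\le8\Gamma/\eps^6=\beta s/\zeta$.

\emph{The class $\I_2$.} For $t\in\I_2\cup\I_3$, inequality~\eqref{eq:key} gives
\begin{equation}\label{eq:small}
\|U\xh_t-y\|_2^2\le2\beta\Delta_t^2,\qquad\omega_t\le2\beta R_t.
\end{equation}
So a round $t\in\I_2$ meets the first acceptance condition and must violate the second. Therefore
\[
\frac{R_t}4<\|[\xh_t]_{(\B_t\cup\J_t)^c}\|_1\le\omega_t+\sum_{j\in\M_t}\min\Big\{|[x_*]_j|,\frac{R_t}{\zeta k_t}\Big\}.
\]
The last sum is thus at least $R_t/5$. Together with~\eqref{eq:basic}, this gives $R_t/5\le\ell_t\le3R_t$.

Apply Lemma~\ref{lem:select} to $\I_2$ with $q=1/30$. For $t\in\I'$, the indices in $\M_t\setminus\W_t$ contribute at most $\ell_t/30\le R_t/10$ to the last sum. Hence $|\W_t|R_t/(\zeta k_t)\ge R_t/10$, and so $\ell_t^2/\Delta_t^2\le9k_t\le90|\W_t|/\zeta$. The sets $\W_t$ are disjoint subsets of $\S_*$, so $K_2\le2\cdot30^4\cdot90\,s/\zeta=C_0s/\zeta$.
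\end{proof}

The following consequence is the induction step for the support bound.

\begin{cor}\label{cor:step}
Under the assumptions of Theorem~\ref{thm:levels}, suppose also that $\zeta K_0\le\beta s$. Then
\[
\zeta\sum_{t\le T}k_t\le6C_0s\qquad\text{and}\qquad|\B_{T+1}\setminus\S_*|\le\eta s.
\]
\end{cor}

\begin{proof}
We first show that a round $t\in\I_3$ with $k_t=1$ must have $t\le s$. In such a round $R_t=\Delta_t$, and $\J_t=\emptyset$ because $|\J_t|\le2\zeta<1$. Acceptance and~\eqref{eq:basic} give $\ell_t\le(1/4+\beta)\Delta_t$. If $t>s$, the least squares step of round $t-1$ ensures that
\[
\frac{\Delta_t}2\le\min_{\S(z)\subseteq\B_t}\|Uz-y\|_2\le\|U[x_*]_{\M_t}\|_2+\nu\le\ell_t+\eps\Delta_t.
\]
This is impossible, since $\beta+\eps<1/4$.

Let $K'$ be the sum of the levels of the rounds in $\I_3$ with $k_t\ge4$, and let $K''$ be the sum over all other rounds. Then $K''\le K_0+K_1+K_2+s$. The increment $k_{t+1}-k_t$ equals $-3k_t/4$ in rounds of the first kind and is at most $3k_t$ in the others. Thus $0\le k_{T+1}\le k_1-\frac34K'+3K''$. Since $k_1<4\Gamma$ and $s\le\Gamma$,
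\[
\zeta(K'+K'')\le\zeta\big(\tfrac43k_1+5K''\big)\le11\zeta\Gamma+10\beta s+5C_0s\le6C_0s.
\]

It remains to count the detected coordinates outside $\S_*$. A round in $\I_0\cup\I_1$ adds at most $2\zeta k_t$ of them, by~\eqref{eq:always}. A round in $\I_2$ adds none. A round in $\I_3$ adds at most $\omega_t\zeta k_t/R_t\le2\beta\zeta k_t$, by~\eqref{eq:basic} and~\eqref{eq:small}. The total is at most $4\beta s+12C_0\beta s\le\eta s$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call round $t$ \emph{regular} if it is executed and $\zeta\sum_{u<t,\,u\in\I_0}k_u\le\beta s$. The regular rounds form an initial segment. By Corollary~\ref{cor:step} and induction, a regular round $t$ satisfies $|\B_t\setminus\S_*|\le\eta s$ and $\zeta\sum_{u<t}k_u\le6C_0s$. Since $k_t\le4k_{t-1}$ for $t>1$ and $\zeta k_1\le s$, we always have
\begin{equation}\label{eq:regular}
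\zeta\sum_{t\text{ regular}}k_t\le30C_0s.
\end{equation}
Both $k_t$ and the regularity of round $t$ are determined before the round starts. By Theorem~\ref{thm:inner} with $v_*=(x_*-x_t)/\Delta_t$, a regular round lies in $\I_0$ with conditional probability at most $p$. Hence
\[
\E\Big[\zeta\sum_{t\text{ regular},\ t\in\I_0}k_t\Big]\le30C_0ps=\beta s/10.
\]
With probability at least $9/10$, the quantity in brackets is at most $\beta s$. We work on this event from now on. By induction, every executed round is then regular.

Now $\sum_tk_t=O(s/\zeta)=O(\Gamma)$. Since $k_t\ge1$, the algorithm stops after $T=O(\Gamma)$ rounds. Corollary~\ref{cor:step} gives $|\B_{T+1}\setminus\S_*|\le\eta s$, which proves (i).

For $t\le T+1$ we have $k_t=O(\Gamma)$. So~\eqref{eq:inv} and~\eqref{eq:err} give
\[
\|x_t-x_*\|_1\le3R_t+3\sqrt\Gamma(\Delta_t+\nu)\le C\sqrt\Gamma(\Delta_t+\nu).
\]
At termination $\Delta_{T+1}\le\nu/\eps$, which proves (iii). Suppose that $a$ of the first $t-1$ rounds were accepted. Then $k_t\ge4^{t-1-2a}k_1$, and therefore
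\[
\Delta_t\le2^{-a}\|y\|_2\le2^{-(t-1)/2}(k_t/k_1)^{1/4}\|y\|_2\le C2^{-t/2}\|y\|_2.
\]
This proves (ii).

In round $t$ we have $w^{-2}=O(\Gamma)$ and $\sum_jw_j^{-2}=O(dk_t+s\Gamma)$. By~\eqref{eq:time}, the inner solver takes time
\begin{equation}\label{eq:round}
O\big(\Phi\,(dk_t+m\Gamma+H\Gamma^2)\big),
\end{equation}
where $\Phi=2$ and $H=O(\log(2\Gamma))$. The residual of $z_t$ is carried from round to round. Forming $b$ and checking acceptance take time $O(ms+d)$. For the least squares steps we maintain a Gram--Schmidt factorization of the columns in the growing set $\B_t$. This costs $O(ms^2)$ in total, plus $O(ms)$ per round. It begins only in round $s$, so its cost up to round $t$ is $O(tms)$. Summing over the rounds and using $\sum_tk_t=O(\Gamma)$ proves (iv).
\end{proof}

For Corollary~\ref{cor:rip} we need the known passage from restricted isometry to the robust null space property~\cite{CZ,RV}. We include a proof to fix the constants.

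\begin{lem}\label{lem:rip}
Let $\delta_{2s}\le\delta<1/\sqrt2$ and $\rho=(\sqrt2\delta)^{1/2}$. Then $U'=U/\sqrt2$ satisfies $\mathrm{NSP}(s,\rho,64s)$, and $\|h\|_2\le2\|h\|_1/\sqrt s+8\|U'h\|_2$ for all $h$.
\end{lem}

\begin{proof}
Let $\T$ index the $s$ largest entries of $h$ in absolute value. It suffices to check the null space property for this set. Put $f=[h]_\T$, $a=\|f\|_2$, $b=\|[h]_{\T^c}\|_1/\sqrt s$ and $\lambda=\max(a,b)/\sqrt s$.

By \cite[Lemma 1.1]{CZ}, a vector $u$ with $\|u\|_\infty\le\lambda$ and $\|u\|_1\le s\lambda$ is a convex combination of $s$-sparse vectors $v$ with $\S(v)\subseteq\S(u)$, $\|v\|_1=\|u\|_1$ and $\|v\|_\infty\le\lambda$. So $[h]_{\T^c}=\E v$ for a random $s$-sparse $v$ supported in $\T^c$ with $\|v\|_2^2\le b\max(a,b)$. With $c=1/\sqrt2$,
\begin{align*}
4c\langle Uf,Uh\rangle&=\E\|U((1+c)f+cv)\|_2^2-\E\|U((1-c)f-cv)\|_2^2\\
&\ge(2\sqrt2-3\delta)a^2-\delta\,b\max(a,b).
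\end{align*}
Since $2\sqrt2-3\delta\ge1/\sqrt2$ and $\|Uf\|_2\le\sqrt2a$, this gives $a^2\le\rho^2b\max(a,b)+8a\|U'h\|_2$. If $a>\rho b$, then $\rho\max(a,b)\le a$. So in all cases
\[
a\le\rho b+8\|U'h\|_2.
\]
The claims follow from $\|f\|_1\le\sqrt s\,a$ and $\|[h]_{\T^c}\|_2\le\|h\|_1/\sqrt s$. The columns of $U'$ have squared norm at most $(1+\delta)/2\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rip}]
Here $\zeta$ depends only on $\eta$. Whenever $|\B_t\setminus\S_*|\le\eta s$ and $k_t=O(s)$, Lemma~\ref{lem:rip} together with~\eqref{eq:inv} and~\eqref{eq:err} gives
\begin{equation}\label{eq:l2}
\|x_t-x_*\|_2\le\|z_t-x_*\|_2+\Delta_t/\sqrt\zeta\le C(\Delta_t+\nu).
\end{equation}
Both conditions hold in every regular round, by the deterministic argument leading to~\eqref{eq:regular}. The constant $C$ does not depend on $V$. Take $V\ge\max(1,2C)$. Then $v_*=(x_*-x_t)/\Delta_t$ has norm at most $V$ in every regular round.

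These are the only rounds in which the probability bound of Theorem~\ref{thm:inner} was used. The proof of Theorem~\ref{thm:main} therefore applies in the Euclidean setting. Now $H=1$, $\Phi=O(1)$ and $s\le m$, so~\eqref{eq:round} becomes $O(dk_t+ms)$. The error bounds follow from (ii), from~\eqref{eq:l2}, and from $\Delta_1=\|y\|_2/\sqrt2\le\|x_*\|_2+\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q=32s$ and $D=\lceil12q\ln d\rceil$, and arrange $m=qD$ rows in $D$ layers of size $q$. A word $(c_1,\dots,c_D)\in[q]^D$ defines a unit column, with entry $D^{-1/2}$ in row $c_l$ of layer $l$ and zeros elsewhere. Choose $\S_*$ uniformly among the sets of size $s$, and let $x_*$ be its indicator vector. Columns outside $\S_*$ receive independent uniform words. In each layer, the columns in $\S_*$ receive the letters $1,\dots,s$ in an independent uniformly random order. Thus $y$ is a fixed vector.

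Two columns in $\S_*$ are orthogonal. Any other pair agrees in a $\mathrm{Binomial}(D,1/q)$ number of layers. By Chernoff's bound, all inner products between distinct columns are at most $2/q=1/(16s)$, except with probability at most $d^2e^{-D/(3q)}\le d^{-2}$. In that case $\delta_{3s}\le3/16$ and $\theta_{s,s}+\delta_s\le1/8$. We can therefore fix the random choices of the algorithm so that it succeeds with probability at least $0.6$ on this distribution.

We \emph{open} a column as soon as a nonzero entry of it, or $s$ of its entries, have been read. At the end we also open the columns in the support of the output. Opening a column records its word, and whether it lies in $\S_*$, in the transcript of the run. At most $Q/s$ columns are opened because $s$ entries were read. A read in an unopened column outside $\S_*$ is nonzero with conditional probability at most $1/(q-s)\le1/s$. So the expected number of columns outside $\S_*$ opened by reading is at most $2Q/s$.

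Let $A$ be the event that all of $\S_*$ is among the first $n=\lfloor d/1000\rfloor$ opened columns. If the algorithm succeeds and $A$ fails, then more than $d/1000-s\ge d/2000$ columns outside $\S_*$ were opened by reading. By Markov's inequality,
\begin{equation}\label{eq:lb}
0.6\le\Pr(A)+4000\,Q/(ds).
\end{equation}

To bound $\Pr(A)$, we compare with a simulation in which $\S_*$ is again uniform, but every unopened column answers according to an independent uniform word. When a column of $\S_*$ is opened, a new word is recorded for it. In each layer, its letter is uniform among the letters of $[s]$ not yet used by opened columns of $\S_*$. The one exception is that a letter just found by a nonzero read is kept. The simulation stops if its transcript becomes impossible in the real experiment.

In the simulation, given the transcript so far, the unopened part of $\S_*$ is uniformly distributed among the unopened columns. So $A$ has simulated probability at most $\binom ns/\binom ds\le1000^{-s}$.

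Now fix $\S_*$ and a possible real transcript that ends when the last column of $\S_*$ is opened. Columns outside $\S_*$ contribute the same factor to its probability in both experiments. In the real experiment, the columns of $\S_*$ contribute $(s!)^{-D}$. In the simulation, consider the column opened when $i$ letters per layer are unused. A uniform word agrees with its at most $s$ zero answers with probability at least $1-s/q\ge1/2$. So this column contributes at least $\frac12i^{-D}$ if no nonzero entry was read, and at least $\frac1{2q}i^{-(D-1)}$ otherwise. Both numbers are at least $\frac{i}{2q}i^{-D}$.

The real probability of the transcript is therefore at most $(2q)^s/s!\le(64e)^s$ times the simulated one. Hence $\Pr(A)\le(64e/1000)^s<0.2$, and~\eqref{eq:lb} gives $Q\ge10^{-4}ds$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BD} T.~Blumensath and M.~E. Davies. Iterative hard thresholding for compressed sensing. \emph{Appl. Comput. Harmon. Anal.}, 2009.

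\bibitem{BFH} J.-L. Bouchot, S.~Foucart, and P.~Hitczenko. Hard thresholding pursuit algorithms: number of iterations. \emph{Appl. Comput. Harmon. Anal.}, 2016.

\bibitem{BLSS} J.~van den Brand, Y.~T. Lee, A.~Sidford, and Z.~Song. Solving tall dense linear programs in nearly linear time. In \emph{STOC}, 2020.

\bibitem{CZ} T.~T. Cai and A.~Zhang. Sparse representation of a polytope and recovery of sparse signals and low-rank matrices. \emph{IEEE Trans. Inform. Theory}, 2014.

\bibitem{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 1995.

\bibitem{CHW} K.~L. Clarkson, E.~Hazan, and D.~P. Woodruff. Sublinear optimization for machine learning. \emph{J. ACM}, 2012.

\bibitem{DHM} M.~Dud\'{\i}k, Z.~Harchaoui, and J.~Malick. Lifted coordinate descent for learning with trace-norm regularization. In \emph{AISTATS}, 2012.

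\bibitem{FR} S.~Foucart and H.~Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{JYZ} R.~Jin, T.~Yang, and S.~Zhu. A new analysis of compressive sensing by stochastic proximal gradient descent. arXiv preprint, April 2013.

\bibitem{JKT} A.~Juditsky, A.~Kulunchakov, and H.~Tsyntseus. Sparse recovery by reduced variance stochastic approximation. arXiv:2006.06365.

\bibitem{KLLST} J.~A. Kelner, J.~Li, A.~Liu, A.~Sidford, and K.~Tian. Semi-random sparse recovery in nearly-linear time. arXiv:2203.04002.

\bibitem{NNW} N.~Nguyen, D.~Needell, and T.~Woolf. Linear convergence of stochastic iterative greedy algorithms with sparse constraints. arXiv:1407.0088.

\bibitem{RKR} A.~Rakotomamonjy, S.~Ko\c{c}o, and L.~Ralaivola. Greedy methods, randomization approaches, and multiarm bandit algorithms for efficient sparsity-constrained optimization. \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 2017.

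\bibitem{RV} S.~Ranjan and M.~Vidyasagar. Tight performance bounds for compressed sensing with conventional and group sparsity. \emph{IEEE Trans. Signal Process.}, 2019.

\bibitem{Vose} M.~D. Vose. A linear algorithm for generating random numbers with a given distribution. \emph{IEEE Trans. Software Eng.}, 1991.

\bibitem{Wald} A.~Wald. Sequential tests of statistical hypotheses. \emph{Ann. Math. Statist.}, 1945.

\bibitem{WY} Y.~Wang and W.~Yin. Sparse signal reconstruction via iterative support detection. \emph{SIAM J. Imaging Sci.}, 2010.

\bibitem{XZ} L.~Xiao and T.~Zhang. A proximal-gradient homotopy method for the sparse least-squares problem. \emph{SIAM J. Optim.}, 2013.

\bibitem{YZJZZ} T.~Yang, L.~Zhang, R.~Jin, S.~Zhu, and Z.-H. Zhou. A simple homotopy proximal mapping algorithm for compressive sensing. arXiv:1412.1205.

\bibitem{Zhang} T.~Zhang. Sparse recovery with orthogonal matching pursuit under RIP. \emph{IEEE Trans. Inform. Theory}, 2011.

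\bibitem{ZL} Y.-B. Zhao and Z.-Q. Luo. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. arXiv:2007.01451.

\end{thebibliography}
\end{document}
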